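# Too Much Tolerance Hurts: Sharp Thresholds for the Price of Stability of Single-Peaked Swap Schelling Games on Bipartite Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

In a Single-Peaked Swap Schelling Game, $n$ agents of two types trade places on a graph, each aiming at a $\Lambda$-fraction of her own type in her neighborhood. For $\Lambda=1/2$, Bilò, Bilò, Lenzner and Molitor (IJCAI 2022) proved that bipartite graphs always have an equilibrium and that their Price of Stability for the degree of integration is at most $2$. We determine exactly for which peaks a constant bound survives. For every minority size $b\ge2$ we give an explicit threshold $\theta_b\in(1/3,4/9]$ such that the Price of Stability on bipartite graphs is at most $4$ if $\theta_b\le\Lambda\le1/2$. For every other peak and $n\ge 10b/\Lambda$, its worst-case value is $\Theta(n/b)$, the order of the Price of Anarchy. Below $\theta_b$ this holds even on trees. On general graphs, we raise the known $\Omega(\sqrt n)$ lower bound to a tight $\Theta(n)$ for every fixed $\Lambda\neq1/2$. Finally, equilibria exist on all bipartite graphs for $1/3\le\Lambda\le1/2$, while for every $\Lambda\le1/5$ some game on a tree has none.

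## 1 Introduction

Schelling [1971] showed that a city can become segregated although none of its residents asks for it. His agents accept mixed neighborhoods but do not seek them. One may hope that agents who actively prefer diversity can at least sustain an integrated city if a planner proposes one.

Bilò et al. [2022] introduced a game in which this hope can be tested. There, an agent's utility peaks when a $\Lambda$-fraction of her neighborhood is of her own type. For $\Lambda=1/2$ on a bipartite graph, some stable placement achieves at least half of the best possible integration. On almost regular graphs, they obtain stable placements for all tolerant agents, that is, for all $\Lambda\le1/2$. This suggests that the guarantees for bipartite graphs might extend to all tolerant agents as well.

We show that they do not. If the peak is too low, then even on a tree all stable placements may be almost completely segregated, or there may be no stable placement at all.

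**Model.** Let $G=(V,E)$ be a connected graph with $n$ nodes. We write $N(\cdot)$ and $N[\cdot]$ for the open and closed neighborhood of a node or a set, and put $s(v)=|N[v]|$. A node of degree one is a *leaf*, and its neighbor is its *parent*. All other nodes are *inner*.

A game $(G,b,\Lambda)$, with $1\le b\le n/2$ and $\Lambda\in(0,1)$, has $b$ blue and $n-b$ red agents. A *profile* places exactly one agent on each node. The *fraction* $f_i$ of an agent $i$ on node $v$ is the share of $N[v]$ that has her color. Her utility is $p(f_i)$, where $p(0)=0$, the function $p$ is strictly increasing on $[0,\Lambda]$, and
$$p(x)=p\Big(\frac{\Lambda(1-x)}{1-\Lambda}\Big)\qquad\text{for }x\in[\Lambda,1].$$
All our results hold for every such $p$.

A swap of two agents of different colors is *profitable* if both strictly gain. A profile without profitable swaps is a *swap equilibrium* (SE). An agent is *segregated* if her fraction is $1$, and the *degree of integration* (DoI) of a profile is the number of non-segregated agents. For a game that has an SE, the *Price of Stability* (PoS) is the largest DoI of any profile divided by the largest DoI of an SE. The *Price of Anarchy* (PoA) divides by the smallest DoI of an SE instead.

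**Related Work.** Strategic versions of Schelling's model with monotone utilities were studied by Chauhan et al. [2018], Echzell et al. [2019], Bilò et al. [2020] and Kreisel et al. [2021], among others. Agarwal et al. [2021] introduced the DoI. For agents who maximize their share of same-type neighbors, they showed that trees may lack equilibria and may have a linear PoS. For such agents, however, the DoI works against the individual goals, whereas here segregation is every agent's worst outcome.

The closest work is by Bilò et al. [2022], whose results we cite in the numbering of the arXiv version.

- Every game with an SE has $\mathrm{PoA}\le n/(b+1)$ (Theorem 5).
- On general graphs, the PoS can be $\Omega(\sqrt{n\Lambda})$ (Theorem 9). The construction contains a large clique.
- For $\Lambda=1/2$, bipartite graphs have an SE and a tight PoS bound of $2$ (Corollary 1, Theorems 10 and 11).
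- For $\Lambda>1/2$, a game on the ring with six nodes has no SE (Theorem 2).

We are not aware of later improvements to these bounds. We reuse three of their ideas: placing one color on an independent set, letting an agent on a high-degree node leave for a segregated low-degree node, and the swap that destabilizes their ring.

Friedrich et al. [2023] study single-peaked agents who jump to empty nodes, and prove PoS lower bounds that almost match the PoA. A jump needs no partner's consent, so these bounds do not transfer to swaps.

**Our Contribution.** For $b\ge2$ define
$$\theta_b=\begin{cases}\dfrac{b+2}{3b+3}&\text{if $b$ is even,}\\[2mm]\dfrac{b+1}{3b+2}&\text{if $b$ is odd.}\end{cases}$$
This sequence begins with $\frac49,\frac4{11},\frac25,\frac6{17}$, lies in $(\frac13,\frac49]$ and tends to $\frac13$. Our main result is that the PoS on bipartite graphs with $b\ge2$ blue agents is bounded if and only if $\theta_b\le\Lambda\le1/2$. There is no intermediate regime: outside this interval, the worst-case PoS is within a constant factor of the general upper bound on the PoA. Table 1 lists all results.

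| Graphs | Condition | Result |
|---|---|---|
| bipartite | $1/3\le\Lambda\le1/2$ | an SE always exists (Thm. 1) |
| trees | $\Lambda\le1/5$ | an SE may not exist (Thm. 2) |
| general | $\Lambda<1/2$, $b\ge\max\{3,\frac{1+\Lambda}{1-2\Lambda}\}$ | PoS can be $\ge n/(12b)$ (Thm. 3) |
| bipartite | $\theta_b\le\Lambda\le1/2$, $b\ge2$ | PoS $\le4$ (Thm. 4) |
| trees | $\Lambda<\theta_b$, $b\ge2$ | PoS can be $\ge n/(12b)$ (Thm. 5) |
| bipartite | $\Lambda>1/2$, $b\ge2$ | PoS can be $\ge n/(12b)$ (Thm. 6) |

*Table 1: Our results. The PoS lower bounds hold for every $n\ge10b/\Lambda$, on games that have an SE.*

In particular, the worst-case PoS on general graphs is $\Theta(n)$ for every fixed $\Lambda\ne1/2$. We do not settle the PoS on general graphs for $\Lambda=1/2$, nor existence on bipartite graphs for $1/5<\Lambda<1/3$.

## 2 Preliminaries

Let $\lambda=\Lambda/(1-\Lambda)$. By the definition of $p$,
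$$p(y)>p(x)\iff\min\{y,\lambda(1-y)\}>\min\{x,\lambda(1-x)\}.\tag{1}$$
For $\Lambda\le1/2$ we put
$$w=\lambda/2\qquad\text{and}\qquad W=(w,1/2).$$
By (1), the fractions better than $1/2$ are those in the *window* $W$, and the fractions worse than $1/2$ are those outside $[w,1/2]$. The value $w$ increases with $\Lambda$. The peaks $1/5$, $1/3$ and $\theta_b$ correspond to $w=1/8$, $w=1/4$ and $w=c/(2b+1)$, respectively, where throughout the paper
$$c=\lfloor b/2\rfloor+1.$$

Suppose that an agent on $v$ has fraction $k/s(v)$ and swaps with an agent of the other color. The newcomer on $v$ gets fraction $1-k/s(v)$ if the two are adjacent, and $1-(k-1)/s(v)$ otherwise. The next two lemmas cover almost all swaps that we need.

**Lemma 1.** *Let $j$ be a segregated agent on node $v$, and let $i$ be an agent of the other color who has a neighbor of her own color. If $p(f_i)<p(1/s(v))$, then their swap is profitable. In particular, if $\Lambda\le1/2$ and an SE has a segregated agent on a leaf, then every agent of the other color with a neighbor of her own color has a fraction in $[w,1/2]$.*

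*Proof.* The agents are not adjacent, since $j$ is segregated. After the swap, $i$ has fraction $1/s(v)$. Agent $j$ has a fraction in $(0,1)$ and hence positive utility. ∎

**Lemma 2.** *Let $\Lambda\le1/2$, let $i$ be an agent on $u$ with no neighbor of her own color, and put $x=1/s(u)$. Then $i$ has no profitable swap with a non-adjacent agent. Her swap with the agent on a neighbor $v$ is profitable if and only if the share $y$ of $i$'s color in $N[v]$ satisfies $\lambda(1-x)<y<x$. If $u$ is a leaf, this condition reads $y\in W$.*

*Proof.* A non-adjacent partner would become segregated on $u$. The swap with $v$ takes $i$ from $x$ to $y$, and her partner from $1-y$ to $1-x\ge1/2\ge\Lambda$.

If $y<x$, the partner gains, and by (1) agent $i$ gains exactly if $y>\lambda(1-x)$. If $y=x$, nobody gains. If $y>x$, then by (1) agent $i$ gains only if $\lambda(1-y)>x$, and her partner gains only if $\lambda x>1-y$. Together these give $x<\lambda^2x$, contradicting $\lambda\le1$. ∎

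Call an independent set $S$ *safe* if $|N[v]\cap S|/s(v)\notin W$ for every parent $v$ of a leaf in $S$.

**Lemma 3.** *For $1/3\le\Lambda\le1/2$, a profile in which the nodes of one color form a safe set is an SE.*

*Proof.* Every swap involves an agent of the safe set, and Lemma 2 applies to her. On an inner node we have $x\le1/3\le\Lambda$, so $\lambda(1-x)\ge x$ and she has no profitable swap. On a leaf, safety excludes a profitable swap. ∎

## 3 Existence of Equilibria

We first extend existence on bipartite graphs to all peaks in $[1/3,1/2]$. Then we show that it cannot be extended to all tolerant agents.

In Lemmas 4 to 6, $G$ is bipartite, $1/3\le\Lambda\le1/2$ and $b\ge2$. Thus $n\ge4$, and all parents are inner nodes. By Lemma 3, it suffices to find a safe set of size $b$ or $n-b$.

If $G$ is not a star, every node has an inner neighbor. For a parent $v$, let $a(v)\ge1$ and $\ell(v)\ge1$ count its inner neighbors and its leaves, so that $s(v)=a(v)+\ell(v)+1$. Put
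$$m(v)=\max\{1,\lceil s(v)/2\rceil-a(v)\}.$$
The inner neighbors of $v$ and any $m(v)$ of its leaves make up at least half of $N[v]$. Since $a(v)\ge1$, we have
$$m(v)\le\lceil\ell(v)/2\rceil.\tag{2}$$

Fix a side $A$ of the bipartition, let $I$ be its set of inner nodes, and fix a target size $k$ with $|I|<k\le|A|$. Put $t=k-|I|$. A parent $v$ of leaves in $A$ is *large* if $m(v)>t$, or equivalently if $s(v)>2(a(v)+t)$. Let $M$ be the set obtained from $A$ by deleting the leaves of all large parents.

**Lemma 4.** *Suppose that $G$ is not a star, and let $T\subseteq I$. There is a safe set $S$ of size $k$ with $T\subseteq S\subseteq A$ if*

*(i) $|M|\ge k$, or*

*(ii) some large parent $v$ satisfies $\lceil s(v)/2\rceil+|T\setminus N(v)|\le k$.*

*Proof.* (i) Let $v_1,v_2,\dots$ be the parents of the leaves in $M$, sorted by non-increasing $m(\cdot)$. They have at least $t$ leaves in total. Let $j$ be minimal with $\sum_{i\le j}\ell(v_i)\ge t$.

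We claim that $\sum_{i\le j}m(v_i)\le t$. For $j=1$ this holds because $v_1$ is not large. For $j>1$, inequality (2) gives $m(v_1)+m(v_j)\le2m(v_1)\le\ell(v_1)+1$, and so
$$\sum_{i\le j}m(v_i)\le1+\sum_{i<j}\ell(v_i)\le t.$$
We can therefore pick between $m(v_i)$ and $\ell(v_i)$ leaves of each $v_i$ with $i\le j$, and exactly $t$ leaves overall. Let $S$ consist of these leaves and $I$. It contains at least half of each such $N[v_i]$, so it is safe.

(ii) Take $T$, all inner neighbors of $v$, and $m(v)$ leaves of $v$. These are $\lceil s(v)/2\rceil+|T\setminus N(v)|\le k$ nodes. Since $|I|+m(v)>k$, we can add nodes of $I$ until the size is $k$. All chosen leaves have parent $v$, and at least half of $N[v]$ is chosen. ∎

Call a side $A$ *blocked* if $|I|<b\le|A|$ and, for the target size $k=b$, we have $|M|<b$. For a blocked side, let $g(A)$ be the number of large parents for $k=b$. Note that $g(A)\ge1$ and that these parents lie in the opposite side.

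**Lemma 5.** *If $G$ has no safe set of size $n-b$, then $G$ is not a star, both sides have more than $b$ nodes, and $g(A)\ge2$ for every blocked side $A$.*

*Proof.* We construct a safe set of size $n-b$ whenever one of the conclusions fails. In a star, any $n-b\ge n/2$ leaves form such a set. So assume that $G$ is not a star.

Suppose that one side has at most $b$ nodes. Then the other side $A$ has at least $k=n-b$ nodes. If $|I|\ge k$, take $k$ inner nodes. Otherwise, if $|M|\ge k$, apply Lemma 4(i). In the remaining case there is a large parent $v$. Since $\lceil s(v)/2\rceil\le\lceil n/2\rceil\le k$, Lemma 4(ii) applies with $T=\emptyset$.

Now suppose that $A$ is blocked and that $v$ is its only large parent. The set $M\cup\{v\}$ is a vertex cover of size at most $b$. Color it blue, together with $b-|M|-1$ of the $|A|-|M|$ leaves of $v$. The remaining $n-b$ nodes are red and independent. The number of blue nodes in $N[v]$ is
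$$a(v)+b-|M|\le a(v)+t<s(v)/2.$$

Every other parent $x$ of a red leaf lies in $I$, and the only blue nodes in $N[x]$ are $x$ and possibly $v$. Thus at least half of $N[x]$ is red, unless $x$ has exactly two neighbors, namely $v$ and a leaf. For each such $x$, exchange the colors of $x$ and its leaf. The red set stays independent, the red share of $N[v]$ grows, and no parent other than $x$ and $v$ is affected. The resulting red set is safe. ∎

A set $T$ of inner nodes from one side is *extendable* if it is contained in a safe set of size $b$. This safe set may use both sides.

**Lemma 6.** *Suppose that $G$ is not a star and $|A|>b$. If a set $T\subseteq I$ with $|T|\le b$ is not extendable, then $A$ is blocked and each of its large parents $v$ satisfies*
$$s(v)\ge2b+1-2|T\setminus N(v)|\qquad\text{and}\qquad\ell(v)\ge b+1-|T|.$$

*Proof.* If $|I|\ge b$, we could extend $T$ within $I$. So $|I|<b$, and $A$ is blocked by Lemma 4(i). Put $d=|T\setminus N(v)|$. By Lemma 4(ii) we have $\lceil s(v)/2\rceil\ge b-d+1$, which gives the first inequality. Since $a(v)\le|I|-d\le b-1-d$, we also get $\ell(v)=s(v)-1-a(v)\ge b+1-d$. ∎

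**Theorem 1.** *For $1/3\le\Lambda\le1/2$, every game on a bipartite graph has an SE, and one can be computed in polynomial time.*

*Proof.* For $b=1$, place the blue agent on a node of maximum degree. This is an SE by Lemma 2, and it also maximizes the DoI.

Let $b\ge2$, and suppose that there is no safe set of size $b$ or $n-b$. Apply Lemma 5, and Lemma 6 with $T=\emptyset$. Both sides are blocked and have at least two large parents each. Hence there are four parents $v$ with $s(v)\ge2b+1$ and $\ell(v)>b$. Choose $b$ of their leaves, at most $\lceil b/4\rceil$ from each parent. Since
$$\lceil b/4\rceil\le(2b+1)/4\le w\,s(v),$$
this set is safe, a contradiction. Lemma 3 now yields an SE.

The conditions that select among the constructions above can be tested in polynomial time, and each construction is explicit. ∎

The last step spreads the blue agents over four high-degree nodes. For low peaks, four such nodes no longer offer enough room. By a *leg* at a node $v$ we mean a path $v,x,y$ in which $x$ has degree two and $y$ is a leaf, called the *tip*.

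**Theorem 2.** *For every $\Lambda\le1/5$, there is a game on a tree that has no SE.*

*Proof.* We have $w\le1/8$. Choose a positive integer $r$ with $2/(8r+7)<w$, and let $b=4r+3$. Take a path $v_1,v_2,v_3,v_4$. Attach to each $v_i$ exactly $r$ legs and enough leaves to make $s(v_i)=2b+1=8r+7$. The *branch* of $v_i$ consists of $v_i$, its legs and its leaves.

Suppose that there is an SE. Consider the $4r$ pairs $\{x,y\}$ of the legs and the four sets formed by a node $v_i$ and its leaves. These $b+1$ sets are disjoint, so one of them is entirely red and contains a segregated red leaf. By Lemma 1, every blue agent with a blue neighbor has a fraction in $[w,1/2]$.

It follows that no blue node of degree at most two has a blue neighbor. Moreover, no two consecutive nodes $v_i$ are blue. Otherwise, the agent at an end of a maximal blue subpath of $v_1,\dots,v_4$ would have fraction $2/(8r+7)<w$. So at most two nodes $v_i$ are blue, and the branch of each holds at most $r+1$ blue agents.

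Now let $v_i$ be red. No tip $y$ in its branch is blue, since its parent $x$ would be red and $N[x]$ would have blue share $1/3\in W$, contradicting Lemma 2. Hence all blue nodes of the branch are neighbors of $v_i$. If there were more than $r$ of them, one would be a leaf. The blue share of $N[v_i]$ would then lie between $(r+1)/(8r+7)>1/8$ and $b/(2b+1)<1/2$, again contradicting Lemma 2.

Altogether there are at most $4r+2<b$ blue agents, a contradiction. ∎

## 4 Price of Stability

All our lower bounds use one node that is adjacent to most of the graph. Call $h$ a *hub* if the number of nodes that are not leaves of $h$, counting $h$ itself, is between $b$ and $5b$.

**Lemma 7.** *Let $n\ge10b/\Lambda$, and let $G$ have a hub $h$. Then:*

*(i) The game has an SE.*

*(ii) If $h$ is blue in an SE in which some red agent on a node of degree at most two is segregated, then all neighbors of $h$ are red.*

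*(iii) If $h$ is red in every SE, then $\mathrm{PoS}\ge n/(12b)$.*

*Proof.* The hub has at least $n-5b\ge5b/\Lambda$ leaves. So in every profile, the blue share $y$ of $N[h]$ satisfies $y<\Lambda/5<\min\{1/3,\lambda/2\}$. By (1), $p(y)<p(1/2)$ and $p(y)<p(1/3)$. Claim (ii) now follows from Lemma 1.

For (i), place all blue agents on leaves of $h$. None of them gains by moving to $h$, and any other red partner would become segregated.

For (iii), coloring $h$ blue and all its leaves red gives a DoI of at least $n-5b\ge n/2$. If $h$ is red, all its red leaves are segregated, so the DoI is at most $6b$. ∎

**General Graphs.** For a peak below $1/2$, a small gadget keeps the hub red in every SE.

**Theorem 3.** *Let $\Lambda<1/2$, $b\ge\max\{3,\frac{1+\Lambda}{1-2\Lambda}\}$ and $n\ge10b/\Lambda$. There is an $n$-node game $(G,b,\Lambda)$ that has an SE and $\mathrm{PoS}\ge n/(12b)$.*

*Proof.* The bound on $b$ gives $(b-1)/(2b+1)\ge\Lambda>w$. Take a clique $K=\{q_1,q_2\}\cup Z\cup Z'$ with $|Z|=b-2$ and $|Z'|=b-1$. Attach a leaf $z_i$ to each $q_i$. Add a node $h$ adjacent to all of $K\setminus Z$, and make the remaining $n-2b-2$ nodes leaves of $h$. Then $h$ is a hub. By Lemma 7, it suffices to refute an SE in which $h$ is blue.

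First, no blue leaf is segregated. Otherwise, take a red node $v$ among the $2b-3\ge b$ nodes of $Z\cup Z'$. The set $N[v]$ has at least $2b-1$ nodes and misses the blue leaf, so at most $b-1$ of its nodes are blue. The agent on $v$ thus has a red neighbor and a fraction above $1/2$, contradicting Lemma 1. In particular, all leaves of $h$ are red.

Second, each $z_i$ is red. Otherwise $q_i$ is red, and $N[q_i]$ contains all blue nodes except possibly $z_{3-i}$. Its blue share is then $(b-1)/(2b+1)$ or $b/(2b+1)$. Both values lie in $W$, contradicting Lemma 2.

So $K$ contains exactly $b-1>|Z|$ blue nodes, and $h$ has a blue neighbor. By Lemma 7(ii), neither $z_i$ is segregated, so $q_1$ and $q_2$ are blue. Only $b-3$ blue agents remain, so some $v\in Z$ is red. The blue shares $y$ of $N[v]$ and $x$ of $N[q_1]$ satisfy
$$\Lambda<y=\frac{b-1}{2b-1}<x=\frac{b}{2b+1}<\frac12.$$
Swapping the adjacent agents on $q_1$ and $v$ takes the blue agent from $x$ to $y$ and the red agent from $1-y$ to $1-x$. Both gain, a contradiction. ∎

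**Bipartite Graphs.** We begin with the upper bound. The threshold $\theta_b$ enters through the following lemma.

**Lemma 8.** *In the setting of Lemma 6, assume also that $\Lambda\ge\theta_b$. Let $T$ be non-extendable and put $\kappa=\max\{0,c-|T|\}$. Then every large parent has at least $\kappa$ leaves, and adding at most $\kappa$ leaves of each large parent to $T$ gives a safe set. Consequently,*
$$|T|+g(A)\,\kappa<b.\tag{3}$$

*Proof.* Lemma 6 guarantees enough leaves. For $\kappa=0$ no leaf is added and $T$ is safe, so let $\kappa>0$. Consider a large parent $v$ and put $d=|T\setminus N(v)|$. The new set has at most $|T|-d+\kappa=c-d$ nodes in $N[v]$. Since $c/(2b+1)\le w\le1/2$, Lemma 6 gives
$$w\,s(v)\ge w(2b+1)-2wd\ge c-d.$$
So the set is safe. If (3) failed, we could choose the leaves so that the set has exactly $b$ nodes. ∎

**Theorem 4.** *For $b\ge2$ and $\theta_b\le\Lambda\le1/2$, every game $(G,b,\Lambda)$ on a bipartite graph has $\mathrm{PoS}\le4$.*

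*Proof.* An SE exists by Theorem 1. Let $D$ be the largest DoI of an SE, and put $F=D-b$. If there is a safe set of size $n-b$, coloring it red shows that $D\ge n/2$, and we are done. So we may assume the conclusions of Lemma 5.

If a safe set of size $b$ is colored blue, neither its nodes nor their neighbors are segregated. Therefore
$$|N(T)|\le F\quad\text{and}\quad|N[T]|\le D\qquad\text{for every extendable }T.\tag{4}$$
Since $2c\ge b+1$, we have $1+2(c-1)\ge b$. By (3), every single inner node is extendable. In particular, all degrees are at most $F$.

Take the blue nodes of an optimal profile and replace each leaf by its parent. This gives a set $T^*$ of at most $b$ inner nodes such that the optimal DoI is at most $|N[T^*]|$. By (4), we are done if $T^*$ is a union of at most four extendable sets. This settles $b\le4$, so let $b\ge5$.

*Case 1: every blocked side $A$ has $g(A)\ge4$.* For $k\le\lceil b/3\rceil$ we have
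$$k+4(c-k)\ge2b+2-3k\ge b.$$
By (3), every set of at most $\lceil b/3\rceil$ inner nodes from one side is extendable. Splitting the two sides of $T^*$ into such sets requires fewer than $b/\lceil b/3\rceil+2\le5$ sets, as needed.

*Case 2: some blocked side has two or three large parents.* Let $A$ be a blocked side that minimizes $g(A)$. Let $A'$ be the other side, and let $Q\subseteq A'$ be the set of large parents of $A$. We show that $n\le4D$.

The nodes of $Q$ have at most $2F$ leaves in total. For $|Q|=2$ this follows from the degree bound. For $|Q|=3$, the side $A'$ is either not blocked or has $g(A')\ge3$. As $2+3(c-2)\ge b$ for $b\ge5$, any two nodes of $Q$ form an extendable set. By (4) they have at most $F$ leaves together, and the third node has at most $F$ more. Since $|M|<b$, we obtain
$$|A|\le b-1+2F.\tag{5}$$

If the set $I$ of inner nodes of $A$ is extendable, then $|A'|=|N(I)|\le F$ and we are done. Otherwise, let $T\subseteq I$ be an inclusion-minimal non-extendable set and put $k=|T|\ge2$. Then $T$ is the union of two extendable sets, so $|N(T)|\le2F$. It remains to bound the size of
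$$Y=A'\setminus(N(T)\cup Q).$$

By Lemma 8, adding $\max\{0,c-k\}$ leaves of each of two nodes of $Q$ to $T$ gives a safe set $S_0\subseteq A$ with fewer than $b$ nodes. Its deficit $e=b-|S_0|\ge1$ satisfies
$$e\le b-k\qquad\text{and}\qquad e\le b-k-2(c-k)\le k-1.$$
Hence $2e\le b-1$.

No node of $Y$ is adjacent to $S_0$, and none lies in $N[v]$ for $v\in Q$. Adding nodes of $Y$ to $S_0$ therefore preserves independence and the shares at the nodes of $Q$. As $T$ is not extendable, $Y$ has at most $e-1$ inner nodes.

The leaves in $Y$ are exactly the leaves of the parents $x\in I\setminus T$. For such an $x$, we have $N[x]\cap S_0=\emptyset$ and $s(x)\ge\ell(x)+2$. Since $w\ge1/4$, the set stays safe if we add up to $\lfloor(\ell(x)+2)/4\rfloor$ leaves of each such $x$. These numbers must therefore sum to at most $e-1$. Using $\ell(x)\le4\lfloor(\ell(x)+2)/4\rfloor+1$, we see that $Y$ has at most $4(e-1)+|I\setminus T|$ leaves. Thus
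$$|Y|\le5(e-1)+(b-1-k)\le4e+b-7\le3b-9.$$
Together with (5), this gives
$$n\le|A|+|N(T)|+|Q|+|Y|\le(b-1+2F)+2F+3+(3b-9)<4D.\qquad∎$$

The next two theorems show that neither end of the interval $[\theta_b,1/2]$ can be moved.

**Theorem 5.** *Let $b\ge2$, $\Lambda<\theta_b$ and $n\ge10b/\Lambda$. There is a game $(G,b,\Lambda)$ on an $n$-node tree that has an SE and $\mathrm{PoS}\ge n/(12b)$.*

*Proof.* We have $w<c/(2b+1)$. Let $r_1=\lfloor b/2\rfloor-1$ and $r_2=\lceil b/2\rceil-1$, so that $r_1+r_2=b-2$. Join a node $h$ to two nodes $v_1$ and $v_2$. Attach to $v_i$ exactly $r_i$ legs and $2b-1-r_i$ leaves, so that $s(v_i)=2b+1$. This uses $5b-1$ nodes. Make all other nodes leaves of $h$. Then $h$ is a hub, and by Lemma 7 it suffices to refute an SE in which $h$ is blue.

Consider the $b-2$ pairs $\{x,y\}$ of the legs and the two sets formed by a node $v_i$ and its leaves. These $b$ disjoint sets contain at most $b-1$ blue agents. One of them is entirely red and contains a segregated red leaf. By Lemma 7(ii), all neighbors of $h$ are red, including $v_1$ and $v_2$. By Lemma 1, no blue agent is segregated.

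Next, all tips are red. Legs exist only for $b\ge3$, and then $w<c/(2b+1)\le1/3$. A blue tip would have a red parent $x$, and $N[x]$ would have blue share $1/3\in W$, contradicting Lemma 2.

So the $b-1$ blue agents other than the one on $h$ occupy neighbors of $v_1$ and $v_2$. Since $b-1>r_1+r_2$, some $v_i$ is adjacent to at least $r_i+1$ of them, and one of these is on a leaf. Counting $h$, the set $N[v_i]$ contains at least $r_i+2\ge c$ blue nodes. Its blue share therefore lies in
$$\Big[\frac{c}{2b+1},\frac{b}{2b+1}\Big]\subseteq W.$$
By Lemma 2, the blue agent on the leaf has a profitable swap, a contradiction. ∎

**Theorem 6.** *Let $b\ge2$, $\Lambda>1/2$ and $n\ge10b/\Lambda$. There is a game $(G,b,\Lambda)$ on an $n$-node bipartite graph that has an SE and $\mathrm{PoS}\ge n/(12b)$.*

*Proof.* Take $b$ four-cycles $h,x_j,u_j,x_j'$ that share only $h$, and make the remaining $n-3b-1$ nodes leaves of $h$. Suppose that the hub $h$ is blue in an SE.

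Some cycle contains no other blue node, so its node $u_j$ is red and segregated. By Lemma 7(ii), all neighbors of $h$ are red. As $b\ge2$, some $u_i$ is blue. The adjacent agents on $u_i$ and $x_i$ both have fraction $1/3$, and swapping gives both fraction $2/3$. Since $\lambda>1$, both gain by (1). So $h$ is red in every SE, and Lemma 7 applies. ∎

Combining Theorems 4 to 6 with the bound $\mathrm{PoS}\le\mathrm{PoA}\le n/(b+1)$ of Bilò et al. [2022] gives the dichotomy.

**Corollary 1.** *Let $b\ge2$ and $n\ge10b/\Lambda$. Among the games $(G,b,\Lambda)$ on $n$-node bipartite graphs that have an SE, the largest PoS is at most $4$ if $\theta_b\le\Lambda\le1/2$. Otherwise it lies between $n/(12b)$ and $n/(b+1)$.*

The largest threshold is $\theta_2=4/9$, and the proof of Theorem 1 gives $\mathrm{PoS}=1$ for $b=1$ and $1/3\le\Lambda\le1/2$. Together with Theorem 3, this yields the following statement for unrestricted $b$.

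**Corollary 2.** *Fix $\Lambda$ and consider all games with this peak that have an SE. On bipartite graphs, the worst-case PoS is at most $4$ if $4/9\le\Lambda\le1/2$ and is $\Theta(n)$ otherwise. On general graphs, it is $\Theta(n)$ whenever $\Lambda\neq1/2$.*

## 5 Conclusion and Future Work

On bipartite graphs with $b\ge2$ minority agents, equilibria with near-optimal integration are guaranteed exactly for the peaks between $\theta_b$ and $1/2$. A stronger wish to be in the minority can be as harmful as a wish to be in the majority. For peaks up to $1/5$, it can even destroy all equilibria on a tree.

Three questions remain open. First, on general graphs with $\Lambda=1/2$, the worst-case PoS lies between $\Omega(\sqrt n)$ and $O(n)$. Our constructions rely on swaps of adjacent agents, which are never profitable at this peak. Second, we have not determined the existence threshold on bipartite graphs between the peaks $1/5$ and $1/3$. Third, we do not know the best constant in Theorem 4.

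## References

A. Agarwal, E. Elkind, J. Gan, A. Igarashi, W. Suksompong, and A. A. Voudouris. Schelling games on graphs. *Artificial Intelligence*, 301:103576, 2021.

D. Bilò, V. Bilò, P. Lenzner, and L. Molitor. Topological influence and locality in swap Schelling games. In *MFCS 2020*, pages 15:1–15:15, 2020.

D. Bilò, V. Bilò, P. Lenzner, and L. Molitor. Tolerance is necessary for stability: Single-peaked swap Schelling games. In *IJCAI 2022*, pages 81–87, 2022. Full version: arXiv:2204.12599.

A. Chauhan, P. Lenzner, and L. Molitor. Schelling segregation with strategic agents. In *SAGT 2018*, pages 137–149, 2018.

H. Echzell, T. Friedrich, P. Lenzner, L. Molitor, M. Pappik, F. Schöne, F. Sommer, and D. Stangl. Convergence and hardness of strategic Schelling segregation. In *WINE 2019*, pages 156–170, 2019.

T. Friedrich, P. Lenzner, L. Molitor, and L. Seifert. Single-peaked jump Schelling games. arXiv:2302.12107, 2023.

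L. Kreisel, N. Boehmer, V. Froese, and R. Niedermeier. Equilibria in Schelling games: Computational hardness and robustness. arXiv:2105.06561, 2021.

T. C. Schelling. Dynamic models of segregation. *Journal of Mathematical Sociology*, 1(2):143–186, 1971.
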